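# THE PRICE OF A NON-CENTERED STARTING POINT FOR DETERMINISTIC NEWTON-TYPE METHODS IN LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay [3] analysed a method for linear optimization (LO) that starts off the central path, and found that his bound is smallest for a centered start. We determine how much a non-centered start really costs. Consider a problem with $n$ variables and $m$ independent equations, $0<m<n$. Let $w_1^2\le\dots\le w_n^2$ be the complementarity products at a strictly feasible starting point, and let $\mu$ be their mean. We study deterministic methods that access the constraint matrix only by solving Newton systems, with arbitrary weights and right-hand sides. Other computation is not counted. For every $w$ and every $0<\epsilon\le 1/2$, the worst-case number of systems needed to reduce the duality gap by the factor $\epsilon$ is, up to absolute constant factors,

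$$\min\Big\{m,\ n-m,\ \sqrt n\log\frac1\epsilon+\sum_{j=1}^n\min\Big\{1,\frac1{\sqrt j}\log^+\frac{\sqrt\mu}{w_j}\Big\}\Big\}.$$

The upper bound uses a search direction that repairs $k$ products, however small, with $O(k)$ systems. The lower bound assumes no path, neighborhood or step size rule.

## 1. Introduction

The starting points of interior point methods (IPMs) are seldom on the central path, especially when they come from a previously solved problem. This motivated the weighted-path-following method of Darvay [3]. We ask how many Newton systems a given starting point makes necessary, whatever method is used. Consider the pair of problems

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\Re^{m\times n}$ has rank $m$ and $0<m<n$.

**Assumption 1.** A feasible triple $(x^0,y^0,s^0)$ with $x^0>0$ and $s^0>0$ is given.

Operations on vectors are coordinatewise, $e$ is the all-one vector, $e_i$ is the $i$-th unit vector, and $\log^+t=\max\{\log t,0\}$. We put

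$$w=\sqrt{x^0s^0},\qquad \mu=\frac{\|w\|^2}{n},$$

and number the variables so that $w_1\le\dots\le w_n$. The task is to find a feasible pair with $x^Ts\le\epsilon n\mu$, where $0<\epsilon\le1/2$.

The usual bounds describe the starting point by one of the numbers

$$\sigma_c(w)=\frac{w_n^2}{w_1^2},\qquad \Phi(w)=\sum_{j=1}^n\log\frac{\mu}{w_j^2}.$$

Following the weighted path takes $O(\sqrt{\sigma_c n}\log(1/\epsilon))$ iterations [3]. Centering first, as in Jansen et al. [7], gives $O(\sqrt n\log(\sigma_c/\epsilon))$. Potential reduction [9] gives $O(\Phi+\sqrt n\log(1/\epsilon))$. All three bounds tend to infinity when a single product tends to zero.

The lower bounds in [1, 2, 4] concern methods that stay near a central path. Todd [13] and Nesterov and Todd [12] studied shortest routes for methods that take short steps in a prescribed metric. These results leave open whether other weights, or another transformation of the centering equation, could make a bad start harmless. The next definition covers all such choices. Let $L=\ker A$, so that feasibility means $x\in x^0+L$, $s\in s^0+L^\perp$ and $x,s\ge0$.

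**Definition 1.1** *A **Newton-type method** is a deterministic procedure that is given $m$, $n$, $x^0$, $s^0$ and the accuracy, and learns about $L$ only as follows. It repeatedly chooses a symmetric positive definite matrix $Q$ and a vector $g$, and receives the solution of the **Newton system***

$$\Delta x\in L,\qquad \Delta s\in L^\perp,\qquad Q\Delta x+\Delta s=g.\tag{1}$$

*Its choices and its output may be arbitrary functions of the earlier answers.*

For $Q=\operatorname{diag}(s/x)$ the last equation reads $s\Delta x+x\Delta s=xg$. Hence (1) includes the directions of [3] for every transforming function and every target, as well as kernel function directions and higher-order correctors. Our upper bounds use only diagonal matrices $Q$.

Let $T(w,m,\epsilon)$ be the smallest number of systems with which some Newton-type method completes the task for every $L$ of dimension $n-m$. For $\lambda>0$ define

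$$\Pi(w,\lambda)=\sum_{j}\min\Big\{1,\frac1{\sqrt j}\log^+\frac{\lambda}{w_j}\Big\},\qquad \Pi(w)=\Pi(w,\sqrt\mu).$$

Our main result, Theorem 5.7, states that for every single vector $w$

$$T(w,m,\epsilon)=\Theta\Big(\min\Big\{m,\ n-m,\ \Pi(w)+\sqrt n\log\frac1\epsilon\Big\}\Big),$$

with absolute constants. Thus the price of the starting point is the additive term $\Pi(w)$. For Newton-type methods, in the worst case, this has the following consequences.

- A centered start is the best one, up to a constant factor. The conclusion that [3] drew from one upper bound therefore holds for the whole class.
- A start is equally good, up to a constant factor, if $O(\sqrt n)$ products are arbitrarily small and the others are $\Omega(\mu)$.
- The term $\Phi$ in the potential reduction bound can be replaced by $\Phi^{2/3}$, and the exponent $2/3$ is optimal (Corollary 5.8).

We also bound the cost of centering alone from both sides (Theorem 5.5).

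Several ingredients are borrowed. The full-Newton step and its analysis come from [3], and raising the small products through a sequence of targets comes from [7]. Goffin and Vial [6] used a low-dimensional auxiliary problem to regain the interior after adding several cuts, and the direction of Section 2 is a primal-dual relative of their step. The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin [11]; see [5] for a recent oracle bound for packing and covering problems with matrix-vector products.

Our lower bounds do not apply to randomized methods such as [10], or to algorithms that work with the entries of the matrix, such as [8, 14].

## 2. A New Search Direction

In this section we construct a step that raises several small products at once.

Multiply $x$ by $\sqrt{s^0/x^0}$ and $s$ by $\sqrt{x^0/s^0}$. This preserves the products and maps systems of the form (1) to systems of the same form, keeping diagonal matrices diagonal. So from now on we assume that

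$$x^0=s^0=w.$$

In particular, $T$ depends on the starting point only through $w$. Let $P$ be the orthogonal projection onto $L$. For $Q=I$ the solution of (1) is $\Delta x=Pg$.

In [3] the right-hand side is obtained by applying one scalar function to every coordinate. Here we choose its first $k$ coordinates jointly and set the others to zero. Let $w_{n+1}=\infty$.

**Lemma 2.1** *Let $1\le k\le n$ and $0<\rho\le w_{k+1}/(2\sqrt k)$. From the $k$ vectors $Pe_1,\dots,Pe_k$ one can determine a strictly feasible pair $(x,s)$ such that $\bar v=\sqrt{xs}$ satisfies*

$$\bar v_i=\max\{w_i,\rho\}\quad(i\le k),\qquad\qquad \frac{w_i}2\le\bar v_i\le w_i\quad(i>k).$$

*Proof:* Put $\omega_i=\max\{w_i,\rho\}$ and

$$f(d)=\sum_{i\le k}\big(w_id_i-\omega_i^2\log(w_i+d_i)\big)+\frac12\sum_{i>k}d_i^2 .$$

Each term is strictly convex and tends to $+\infty$ at both ends of its domain, and the domain of $f$ contains $0$. Hence $f$ has a unique minimizer $d_x$ on $L$, and $d_s=-\nabla f(d_x)$ belongs to $L^\perp$.

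Let $x=w+d_x$ and $s=w+d_s$. For $i\le k$ we have $x_i>0$ and $s_i=\omega_i^2/x_i$. For $i>k$ we have $(d_s)_i=-(d_x)_i$. Using $d_x^Td_s=0$, and $x_i+s_i\ge2\omega_i$ for $i\le k$, we get

$$\sum_{i>k}(d_x)_i^2=\sum_{i\le k}(x_i-w_i)(s_i-w_i)\le\sum_{i\le k}(\omega_i-w_i)^2\le k\rho^2 .$$

Thus $|(d_x)_i|\le w_i/2$ for $i>k$. For these indices $x_i$ and $s_i$ are positive, and $x_is_i=w_i^2-(d_x)_i^2$ lies between $3w_i^2/4$ and $w_i^2$.

Finally, $d_x=P(d_x+d_s)$, and $d_x+d_s$ vanishes outside the first $k$ coordinates. So $d_x$ is also the minimizer of $f$ on the span of $Pe_1,\dots,Pe_k$. ■

We call this the *lifting step*. It needs $k$ Newton systems with the same matrix, followed by a convex minimization in at most $k$ variables that does not involve $A$. The arithmetic cost of that minimization may depend on the small products, and it is not counted.

## 3. The Algorithm

After the lifting step we use the square root direction of [3]. For a strictly feasible pair, let $v=\sqrt{xs}$. For a target $\omega>0$, the operation Newton$(\omega)$ solves

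$$\Delta x\in L,\qquad\Delta s\in L^\perp,\qquad \sqrt{\frac sx}\,\Delta x+\sqrt{\frac xs}\,\Delta s=2(\omega-v)$$

and replaces $(x,s)$ by $(x+\Delta x,s+\Delta s)$. Proximity to the target is measured by

$$\sigma(v,\omega)=\frac{\|\omega-v\|}{\min(\omega)}.$$

The algorithm first raises a floor $\ell$ under the components of $v$, at a speed that depends on how many components are near the floor. Then it follows a weighted path.

**Algorithm 3.1** *Let $\lambda>0$ be the level parameter (default $\lambda=\sqrt\mu$), and let $\theta=\frac1{8\sqrt n}$. Denote by $\chi(r)$ the number of indices $i$ with $\bar v_i\le r$.*

**begin**
  $x:=w$; $s:=w$;
  $k:=$ the number of indices $j$ with $\log(\lambda/w_j)\ge\sqrt j$;
  **if** $k>0$ **then** take the lifting step with $\rho=\min\{w_{k+1},\lambda\}/(2\sqrt k)$;
  $\bar v:=\sqrt{xs}$; $\ \omega:=\bar v$; $\ \ell:=\min(\bar v)$;
  **while** $\ell<\lambda$ **do begin**
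    $\ell:=\Big(1+\frac1{4\sqrt{\chi(2\ell)}}\Big)\ell$; $\ \omega:=\max\{\bar v,\ell e\}$; Newton$(\omega)$
  **end**;
  **while** $x^Ts>\epsilon n\mu$ **do begin**
    $\omega:=(1-\theta)\omega$; Newton$(\omega)$
  **end**
**end.**

The indices counted by $k$ are $1,\dots,k$, because $w$ is sorted. We call the part that precedes the second loop the *centering phase*, and we analyse it for every $\lambda$. The second loop is used only with the default value.

## 4. Convergence Analysis

We rely on the following properties of the full-Newton step.

**Lemma 4.1** ([3, Lemmas 4.1–4.3]) *If $\sigma=\sigma(v,\omega)<1$, then Newton$(\omega)$ produces a strictly feasible pair $(x_+,s_+)$ with $\sigma(\sqrt{x_+s_+},\omega)\le\sigma^2$ and $x_+^Ts_+\le\|\omega\|^2$.*

We also use $\sqrt q\le\sum_{j\le q}j^{-1/2}\le2\sqrt q$, which implies

$$\Pi(w,a\lambda)\le\Pi(w,\lambda)+2\sqrt n\log^+a\qquad(a>0).\tag{2}$$

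The next lemma bounds the cost of the centering phase.

**Lemma 4.2** *The centering phase is well defined and solves at most $41\,\Pi(w,5\lambda)$ systems. At its end $\min(\omega)=\ell\ge\lambda$ and $\sigma(v,\omega)\le1/4$. In particular, $\min(v)\ge3\lambda/4$.*

*Proof:* Throughout the first loop $\min(\omega)=\ell$, and initially $\sigma(v,\omega)=0$. Suppose that $\sigma(v,\omega)\le1/4$ and that $\ell$ is replaced by $\ell_+$. Since $\ell_+\le2\ell$, at most $\chi(2\ell)$ components of the target change, each by at most $\ell_+-\ell$. The target therefore moves by at most $\ell/4$, and the proximity is at most $1/2$. By Lemma 4.1 the step is strictly feasible and restores the bound $1/4$.

To count the steps we use $\log(1+t)\ge4t/5$ for $0\le t\le1/4$. It gives

$$\int_\ell^{\ell_+}\sqrt{\chi(2r)}\,\frac{dr}r\ge\frac15$$

for every step, and $\ell_+\le5\lambda/4$ always holds. Put $a_j=\rho$ for $j\le k$ and $a_j=w_j/2$ for $j>k$. This sequence is nondecreasing and $a_j\le\bar v_j$, so $\sqrt{\chi(r)}\le\sum_{j:\,a_j\le r}j^{-1/2}$. The number of steps is thus at most

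$$5\int_0^{5\lambda/4}\sqrt{\chi(2r)}\,\frac{dr}r\le5\sum_{j=1}^n\frac1{\sqrt j}\log^+\frac{5\lambda}{2a_j}.\tag{3}$$

For $j>k$ the term of the sum equals $j^{-1/2}\log^+(5\lambda/w_j)$, which is less than $1+\log5<3$. It is therefore at most three times the $j$-th term of $\Pi(w,5\lambda)$. If $k>0$, then

$$\log\frac{5\lambda}{2\rho}=\log5+\frac12\log k+\log^+\frac\lambda{w_{k+1}}\le\log5+\frac12\log k+\sqrt{k+1}\le4\sqrt k .$$

So the first $k$ terms of the sum add up to at most $8k$, while the first $k$ terms of $\Pi(w,5\lambda)$ equal $1$. Hence (3) is at most $40\,\Pi(w,5\lambda)$. The lifting step adds $k\le\Pi(w,5\lambda)$ systems. ■

We can now bound the cost of the whole algorithm.

**Theorem 4.3** *With $\lambda=\sqrt\mu$, Algorithm 3.1 finds a strictly feasible pair with $x^Ts\le\epsilon n\mu$ after at most*

$$41\,\Pi(w)+\sqrt n\Big(138+4\log\frac1\epsilon\Big)$$

*Newton systems.*

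*Proof:* We have $\bar v\le\max\{w,\lambda e\}$ and $w_1\le\lambda$. Hence the centering phase ends with $\lambda\le\ell\le5\lambda/4$ and $\omega\le\max\{w,\ell e\}$. It follows that $\|\omega\|^2\le n\mu+n\ell^2$, so

$$\|\omega\|\le\sqrt{2n}\,\min(\omega),\qquad \|\omega\|^2\le3n\mu .$$

The second loop preserves the first inequality. If the proximity is at most $1/4$ before an update of the target, then after the update it is at most

$$\frac{1/4+\theta\sqrt{2n}}{1-\theta}\le\frac12 .$$

By Lemma 4.1 the loop is well defined, and after $t\ge1$ steps the gap is at most $3(1-\theta)^{2t}n\mu$. So the loop takes at most $\lceil4\sqrt n\log(3/\epsilon)\rceil$ steps. We add the bound of Lemma 4.2 and apply (2) with $a=5$. ■

The lifting step cannot be replaced by a better sequence of targets. Indeed, $\sigma(v,\omega)\le1/2$ implies $\min(\omega)\le2\min(v)$. By Lemma 4.1, a step with this proximity moves $v$ by at most $\frac32\min(v)$ and multiplies $\min(v)$ by at most $\frac52$. Halving the gap by such steps takes at least $\log_{5/2}(\|w\|/(4w_1))$ of them, and this is unbounded as $w_1\to0$.

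When the bound of Theorem 4.3 exceeds $m$ or $n-m$, a simple column generation scheme solves fewer systems.

**Lemma 4.4** *An optimal pair can be found with $\min\{m,n-m\}$ Newton systems.*

*Proof:* By the symmetry between $(x,L)$ and $(s,L^\perp)$, it suffices to prove the bound $\dim L$. Keep a known subspace $U\subseteq L$, initially $\{0\}$. By LO duality there are nonnegative vectors $x\in w+U$ and $s\in w+U^\perp$ with $x^Ts=0$. If $\dim U=\dim L$, this pair is optimal. Otherwise compute $P(s-w)$. If it is zero, the pair is again optimal. If not, it is a nonzero vector of $L$ orthogonal to $U$, and we add it to $U$ and repeat. ■

## 5. Lower Bounds

In this section we answer the systems of an arbitrary method while keeping most of $L$ undecided. Each answer uses up four coordinates, chosen among those with the smallest weights. On the remaining coordinates the subspace stays completely free, and the weights grow slightly. Throughout, $K=1400$.

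The first lemma shows that every system admits an answer with large components of both signs inside a prescribed set.

**Lemma 5.1** *Let $Q$ be symmetric positive definite, let $g\ne0$, and let $J$ be a set of $K$ coordinates. There are vectors $u,z$, numbers $\alpha,\beta>0$ with $\alpha Qu+\beta z=g$, and distinct indices $i^+,i^-,j^+,j^-\in J$ such that*

$$u^Tz=0,\qquad\|u\|^2+\|z\|^2=1,\qquad \min\{u_{i^+},-u_{i^-},z_{j^+},-z_{j^-}\}\ge\frac18 .\tag{4}$$

*Proof:* For $\kappa>0$ let $R=\kappa(\kappa I+Q)^{-1}$, so that $0\prec R\prec I$. As $\kappa$ runs through $(0,\infty)$, each $R_{ii}$ increases continuously from $0$ to $1$. Let $\kappa_i$ be the value at which it equals $1/2$, and take for $\kappa$ a median of the $\kappa_i$, $i\in J$. Then $J$ splits into two sets of $700$ elements, with $R_{ii}\ge1/2$ on $J_1$ and $R_{ii}\le1/2$ on $J_2$.

Put $h=(\kappa I+Q)^{-1}g\ne0$. At most $399$ indices satisfy $|h_i|>\|h\|/20$. For each $i$ we have

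$$\sum_{l\ne i}R_{il}^2=(R^2)_{ii}-R_{ii}^2\le R_{ii}-R_{ii}^2\le\frac14,$$

so at most $99$ indices $l\ne i$ satisfy $|R_{il}|>1/20$. Since $399+3\cdot100<700$, we can successively pick distinct $i^+,i^-\in J_1$ and $j^+,j^-\in J_2$ such that $|h_i|\le\|h\|/20$ for each of the four, and $|R_{il}|\le1/20$ for any two of them.

For $r>0$ define

$$\delta=r(e_{i^+}-e_{i^-}-e_{j^+}+e_{j^-}),\qquad \hat u=h+R\delta,\qquad \hat z=h-(I-R)\delta .$$

From $QR=\kappa(I-R)$ we get $Q\hat u+\kappa\hat z=g$. The product

$$\hat u^T\hat z=\|h\|^2+h^T(2R-I)\delta-\delta^TR(I-R)\delta$$

is a quadratic polynomial in $r$ with positive constant term and negative leading coefficient. Let $r$ be its positive root.

As $\hat u-\hat z=\delta$, we have $\|\hat u\|^2+\|\hat z\|^2=4r^2$. Moreover $h=(I-R)\hat u+R\hat z$ and $(I-R)^2+R^2\preceq I$, so $\|h\|\le2r$. Consequently

$$\hat u_{i^+}\ge\frac r2-\frac{3r}{20}-\frac{2r}{20}=\frac r4 .$$

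The same estimate holds for $-\hat u_{i^-}$, $\hat z_{j^+}$ and $-\hat z_{j^-}$. We take $u=\hat u/(2r)$, $z=\hat z/(2r)$, $\alpha=2r$ and $\beta=2r\kappa$. ■

We now define an *elimination sequence* of length $N\ge1$ on the first $p$ coordinates, where $4N+K\le p\le n$. Let $\bar w=(w_1,\dots,w_p)$, and start with

$$F_0=\{1,\dots,p\},\qquad v^0=\bar w,\qquad X_0=Y_0=I,\qquad U_0=\{0\}.$$

At step $t$, let $J$ consist of the indices of the $K$ smallest components of $v^{t-1}$, and let $\nu_t$ be the largest of these components. Take vectors $u^t,z^t\in\Re^{F_{t-1}}$ and four distinct indices in $J$ that satisfy (4). Remove these indices from $F_{t-1}$ to get $F_t$.

Let $\hat X_t$ and $\hat Y_t$ be the $F_{t-1}\times F_t$ matrices whose columns with index $l\in F_t$ are, respectively,

$$e_l+\frac{|z^t_l|}{|z^t_j|}\,e_j\qquad\text{and}\qquad e_l+\frac{|u^t_l|}{|u^t_i|}\,e_i .$$

Here $j\in\{j^+,j^-\}$ and $i\in\{i^+,i^-\}$ are chosen so that $z^t_lz^t_j\le0$ and $u^t_lu^t_i\le0$. Both matrices are nonnegative, and

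$$\hat X_t^Tz^t=0,\qquad\hat Y_t^Tu^t=0,\qquad\hat Y_t^T\hat X_t=I.\tag{5}$$

The last equation holds because the four indices are distinct. The step ends with

$$X_t=X_{t-1}\hat X_t,\qquad Y_t=Y_{t-1}\hat Y_t,\qquad U_t=U_{t-1}+\Re\,X_{t-1}u^t,$$

$$v^t_l=v^{t-1}_l+8\nu_t\sqrt{(u^t_l)^2+(z^t_l)^2}\qquad(l\in F_t).$$

By (4), both $\hat X_t^Tv^{t-1}$ and $\hat Y_t^Tv^{t-1}$ are at most $v^t$. Induction now shows that $X_t$ and $Y_t$ are nonnegative, that their rows indexed by $F_t$ form identity matrices, and that

$$Y_t^TX_t=I,\qquad Y_t^TU_t=\{0\},\qquad 0<X_t^T\bar w\le v^t,\qquad 0<Y_t^T\bar w\le v^t,\tag{6}$$

$$\|v^t-\bar w_{F_t}\|\le8(\nu_1+\dots+\nu_t).\tag{7}$$

Denote by $\mathcal W_t$ the family of subspaces $U_t+X_tW'$, where $W'$ is any subspace of $\Re^{F_t}$. The next lemma says that after $t$ systems a method cannot tell these subspaces apart.

**Lemma 5.2** *Let $E:\Re^p\times\Re^q\to\Re^n$ be linear and injective, and put $L(W)=E(W\times\Re^q)$. For a Newton-type method that solves at most $N-1$ systems, there are an elimination sequence of length $N$ and a list of answers that are correct for every $L(W)$ with $W\in\mathcal W_{N-1}$. Moreover $\mathcal W_N\subseteq\mathcal W_{N-1}$.*

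*Proof:* A member $U_t+X_tW''$ of $\mathcal W_t$ equals $U_{t-1}+X_{t-1}W'$ with $W'=\Re u^t+\hat X_tW''$. Hence $\mathcal W_t\subseteq\mathcal W_{t-1}$, and (4) and (5) give

$$u^t\in W'\subseteq(z^t)^\perp .\tag{8}$$

It remains to choose step $t$ so that the $t$-th system has the same answer for all members of $\mathcal W_t$.

The vector $\Delta x$ in (1) is the minimizer of $\phi(d)=\frac12d^TQd-g^Td$ on $L$, and it determines $\Delta s$. For $a\in\Re^{F_{t-1}}$ let

$$\psi(a)=\min\big\{\phi\big(E(X_{t-1}a+\xi,\eta)\big):\ \xi\in U_{t-1},\ \eta\in\Re^q\big\}.$$

By (6), the argument of $\phi$ is an injective linear function of $(a,\xi,\eta)$. So the inner minimizer is unique, and $\psi(a)=\frac12a^TQ'a-g'^Ta+\text{const}$ with $Q'$ positive definite. For $W=U_{t-1}+X_{t-1}W'$, the answer is determined by the minimizer of $\psi$ on $W'$.

If $g'\ne0$, take $u^t,z^t$ from Lemma 5.1 applied to $Q'$ and $g'$. Then $\nabla\psi(\alpha u^t)=-\beta z^t$, so $\alpha u^t$ minimizes $\psi$ on every $W'$ that satisfies (8). If $g'=0$, the minimizer is $0$ for every $W'$. In this case, and in the steps after the last system, we apply Lemma 5.1 to $I$ and $e$. ■

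The following lemma connects the length of the sequence with the function $\Pi$.

**Lemma 5.3** *Let $\nu=\max_t\nu_t$. Then $\Pi(\bar w,\nu/2)\le36N+K$.*

*Proof:* Put $k=4N+K$, fix $0<r<\nu$, and let $t$ be the first step with $\nu_t>r$. Fewer than $K$ components of $v^{t-1}$ are at most $r$, and fewer than $4N$ coordinates have been removed.

Let $n_r$ be the number of indices $j\le p$ with $w_j\le r/2$, and suppose that $n_r>k$. At least $n_r-k$ of these coordinates belong to $F_{t-1}$ and have grown by more than $r/2$. From (7) we obtain

$$\sum_{k<j\le n_r}\frac1{\sqrt j}\le2\sqrt{n_r-k}\le\frac{32}r\sum_{i:\ \nu_i\le r}\nu_i .$$

The inequality between the outer terms is trivial when $n_r\le k$. Integrating it against $dr/r$ over $(0,\nu)$ gives

$$\sum_{k<j\le p}\frac1{\sqrt j}\log^+\frac{\nu}{2w_j}\le32\sum_{i=1}^N\nu_i\int_{\nu_i}^\infty\frac{dr}{r^2}=32N .$$

The first $k$ terms of $\Pi(\bar w,\nu/2)$ contribute at most $k$. ■

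Next we show that the subspace $U_N$ allows only limited movement in the nonnegative orthant. Let $G=8(\nu_1+\dots+\nu_N)$.

**Lemma 5.4** *We have $\dim U_t=t$ for $t\le N$. If $\xi\in U_N$ and $\xi+\tau\bar w\ge0$, then*

$$\tau\ge0\qquad\text{and}\qquad\bar w^T\xi\le\tau\,G(\|\bar w\|+G).$$

*Proof:* Write $\xi=\sum_r\alpha_rX_{r-1}u^r$. Multiply the inequality by $Y_{t-1}^T\ge0$ and look at the coordinates $i^+,i^-$ of step $t$. The terms with $r<t$ vanish by (6). The terms with $r>t$ lie in the range of $\hat X_t$, whose rows $i^+$ and $i^-$ are zero. Hence

$$\alpha_tu^t_i+\tau\,(Y_{t-1}^T\bar w)_i\ge0\qquad(i=i^+,i^-).$$

For one of the two indices the first term is at most $-|\alpha_t|/8$. Since $0<(Y_{t-1}^T\bar w)_i\le\nu_t$, we get $\tau\ge0$ and $|\alpha_t|\le8\tau\nu_t$.

Taking $\xi=0$ and $\tau=0$ shows that the vectors $X_{t-1}u^t$ are independent. By (6) and (7),

$$|\bar w^TX_{t-1}u^t|\le\|v^{t-1}\|\le\|\bar w\|+G,$$

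and summing over $t$ completes the proof. ■

Our first application concerns centering. Apart from the limit $\min\{m,n-m\}$, the two bounds below differ only by constant factors in the count and in the level.

**Theorem 5.5** *Let $\lambda>0$. A feasible pair with $\min(\sqrt{xs})\ge\lambda/2$ can be found with $41\,\Pi(w,5\lambda)$ Newton systems. Every Newton-type method that finds such a pair for all $L$ of dimension $n-m$ needs, in the worst case,*

$$\Omega\big(\min\{m,\ n-m,\ \Pi(w,\lambda/4)\}\big)$$

*systems.*

*Proof:* The upper bound is Lemma 4.2. Let a method use at most $T$ systems, and assume $\Pi(w,\lambda/4)>0$. The only pair that is feasible for all $L$ is $(w,w)$, and $w_1<\lambda/4$, so $T\ge1$. Put $N=T+1\le2T$. We may assume that $4N+K\le n$, $T<n-m$ and $3T<m$, since otherwise the claim is immediate.

Apply Lemma 5.2 with $p=n$, $q=0$ and $E$ the identity. The output $(x,s)$ must be feasible for $L=U_T+X_TW'$ whenever $\dim W'=n-m-T$. This dimension lies strictly between $0$ and $|F_T|=n-4T$. So these subspaces $W'$ have intersection $\{0\}$ and together span $\Re^{F_T}$.

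For each of them $Y_T^T(x-w)\in W'$ and $X_T^T(s-w)\perp W'$. Hence both vectors are zero. By (6), for every $l\in F_T$,

$$x_l\le(Y_T^Tx)_l\le v_l^{N-1},\qquad s_l\le(X_T^Ts)_l\le v_l^{N-1}.$$

Therefore $\nu_N\ge\min(v^{N-1})\ge\lambda/2$, and Lemma 5.3 gives $\Pi(w,\lambda/4)\le36N+K$. ■

A method need not center in order to reduce the gap, so the gap requires a separate argument. Define

$$\operatorname{val}(L)=\min\{w^Tx:\ x\in w+L,\ x\ge0\}.$$

This is the optimal value of (P) minus the constant $b^Ty^0$. Every feasible pair satisfies

$$w^Tx-x^Ts\le\operatorname{val}(L)\le w^Tx .$$

We prove the lower bound even for methods that only estimate this value.

**Theorem 5.6** *Let $0<\epsilon\le1/2$. Suppose that, for every $L$ of dimension $n-m$, a Newton-type method solves at most $T$ systems and returns an interval of length at most $\epsilon n\mu$ containing $\operatorname{val}(L)$. Then*

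$$T=\Omega\Big(\min\Big\{m,\ n-m,\ \Pi(w)+\sqrt n\log\frac1\epsilon\Big\}\Big).$$

*Proof:* By LO duality, $\operatorname{val}(L)+\operatorname{val}(L^\perp)=n\mu$. A system (1) for $L$ is also a system for $L^\perp$, with data $Q^{-1}$ and $Q^{-1}g$. So we may assume $n-m\le n/2$.

The value is $0$ if $w\in L$ and $n\mu$ if $w\perp L$, hence $T\ge1$. Put $N=T+1\le2T$ and $p=\lfloor n/10\rfloor-1$. We may assume that $N<n-m$ and $4N+K\le p$, since otherwise the claim is immediate. In particular $p\ge n/20$.

*The problems.* Let $H=\{p+2,\dots,n\}$ and $M=\|w_H\|^2/10$. Since $w$ is sorted, $M\ge0.09\,n\mu$. Fix a subspace $Z\subseteq\Re^H$ of dimension $n-m-N-1$ that is orthogonal to $w_H$. For $\xi\in\Re^p$, $\tau\in\Re$ and $\zeta\in Z$, put $\gamma=1-\bar w^T\xi/M$ and define $x$ by

$$(x_1,\dots,x_p)=\xi+\tau\bar w,\qquad x_{p+1}=\gamma\,w_{p+1},\qquad x_H=\frac{\tau+9\gamma}{10}\,w_H+\zeta .$$

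Then $x-w$ is a linear function $E$ of $(\xi,\tau-1,\zeta)$. It is injective: $x=w$ forces $\gamma=1$, then $\tau=1$ and $\zeta=0$, and finally $\xi=0$. Thus $\dim L(W)=n-m$ whenever $\dim W=N$. The objective value is

$$w^Tx=M+\tau\big(M+\|\bar w\|^2\big)+\gamma\big(8M+w_{p+1}^2\big).\tag{9}$$

Apply Lemma 5.2 with this $E$, and let

$$W_1=U_{N-1}+\Re\,X_{N-1}e,\qquad W_2=U_N .$$

Both subspaces belong to $\mathcal W_{N-1}$, and both have dimension $N$ by (6) and Lemma 5.4. The method therefore returns the same interval for $L(W_1)$ and $L(W_2)$.

*Their optimal values.* For $W_1$, take $\tau=0$, $\zeta=0$, and let $\xi$ be the positive multiple of $X_{N-1}e$ for which $\gamma=0$. This point is feasible, so $\operatorname{val}(L(W_1))\le M$.

For $W_2$, put $\Lambda=G(\|w\|+G)$. Every feasible point has $\gamma\ge0$. By Lemma 5.4 it also has $\tau\ge0$ and $M(1-\gamma)\le\tau\Lambda$. These inequalities imply $\tau+8\gamma\ge\min\{8,M/\Lambda\}$, so (9) yields

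$$\epsilon n\mu\ \ge\ \operatorname{val}(L(W_2))-\operatorname{val}(L(W_1))\ \ge\ \min\{8M,\ M^2/\Lambda\}.$$

As $8M>\epsilon n\mu$, we obtain $\Lambda\ge0.0081\,n\mu/\epsilon$. Write $G=a\sqrt{n\mu/\epsilon}$. Then $a+a^2\ge0.0081$, so $a\ge1/128$. Together with $G\le8N\nu$ this gives

$$\sqrt{\mu/\epsilon}\ \le\ \frac\nu2\cdot\frac{2048N}{\sqrt n}.$$

*The count.* Let $S=\Pi(\bar w,\sqrt{\mu/\epsilon})$. Using Lemma 5.3, the inequality (2) for $\bar w$, and $\log^+t\le t$, we get

$$S\le36N+K+4096N\le6000N .$$

The terms of $\Pi(w)$ are nonincreasing and $p\ge n/20$, so $\Pi(w)\le20S$. For $j\le p$ we have $w_j^2\le\mu/0.9$, and hence

$$\log\frac{\sqrt{\mu/\epsilon}}{w_j}\ge\frac12\log\frac{0.9}\epsilon\ge\frac14\log\frac1\epsilon .$$

It follows that $S\ge\frac1{80}\min\{n,\sqrt n\log(1/\epsilon)\}$. Altogether,

$$\min\Big\{n,\ \Pi(w)+\sqrt n\log\frac1\epsilon\Big\}\le100\,S\le6\cdot10^5N .\qquad■$$

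Theorem 4.3, Lemma 4.4 and Theorem 5.6 together give the main result.

**Theorem 5.7** *There are absolute constants $c_1,c_2>0$ such that, for all $0<m<n$, all $w>0$ and all $0<\epsilon\le1/2$,*

$$c_1\ \le\ \frac{T(w,m,\epsilon)}{\min\big\{m,\ n-m,\ \Pi(w)+\sqrt n\log\frac1\epsilon\big\}}\ \le\ c_2 .\qquad■$$

Finally we express the result through the two classical measures of centrality.

**Corollary 5.8** *Let $0<\epsilon\le1/2$, $\bar\sigma\ge1$ and $\bar\Phi\ge0$. Then*

$$\max_{\sigma_c(w)\le\bar\sigma}T(w,m,\epsilon)=\Theta\Big(\min\Big\{m,\ n-m,\ \sqrt n\log\frac{\bar\sigma}\epsilon\Big\}\Big),$$

$$\max_{\Phi(w)\le\bar\Phi}T(w,m,\epsilon)=\Theta\Big(\min\Big\{m,\ n-m,\ \bar\Phi^{2/3}+\sqrt n\log\frac1\epsilon\Big\}\Big).$$

*Proof:* By Theorem 5.7 it suffices to estimate $\Pi(w)$. Additive terms of order $\sqrt n$ are absorbed by $\sqrt n\log(1/\epsilon)$.

We always have $\Pi(w)\le\sqrt n\log\sigma_c(w)$. If $\lfloor n/2\rfloor$ products equal $1$ and the others equal $\bar\sigma$, then $\mu\ge\bar\sigma/2$ and

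$$\Pi(w)\ge\Big\lfloor\frac n2\Big\rfloor\min\Big\{1,\frac{\log^+(\bar\sigma/2)}{2\sqrt n}\Big\}.$$

This proves the first formula.

For the second, put $\phi_j=w_j^2/\mu-1-\log(w_j^2/\mu)\ge0$. Then $\sum_j\phi_j=\Phi(w)$ and $\log^+(\sqrt\mu/w_j)\le(\phi_j+1)/2$. Bounding the terms with $j\le\bar\Phi^{2/3}$ by $1$, and the others by this inequality, we get $\Pi(w)\le2\bar\Phi^{2/3}+\sqrt n$.

Conversely, let $k=\min\{\lfloor\bar\Phi^{2/3}\rfloor,n-1\}$. Take $k$ products equal to $\mu\exp(-\sqrt k)$, and give the others the common value that makes the mean $\mu$. Then $\Phi(w)\le k^{3/2}\le\bar\Phi$ and $\Pi(w)\ge k/2$. ■

## 6. Conclusion

We have considered deterministic methods that access the constraint matrix only through Newton systems. For every strictly feasible starting point we have determined, up to constant factors, the worst-case number of systems needed to reduce the duality gap by a factor $\epsilon\le1/2$. Below the limit $\min\{m,n-m\}$, the $j$-th smallest product adds

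$$\min\Big\{1,\ \frac1{\sqrt j}\log^+\frac{\sqrt\mu}{w_j}\Big\}$$

to the classical $\sqrt n\log(1/\epsilon)$. One lifting step followed by the full-Newton steps of [3] attains this order. Within the class, no transformation of the centering equation and no rule for choosing the weights can improve it.

The constants in the lower bounds are large, and we have counted systems rather than arithmetic operations. We have not determined the price of a non-centered start for randomized methods.
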